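\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}

\title{How Much Can Dreaming Buy?\\
Optimal Retrieval in Multidirectional Associative Memories\\
with $o(N^{1/3})$ Synaptic Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dreaming lets a multidirectional associative memory trade training data for off-line computation. We determine the limit of this trade. The memory has $L$ layers of $N$ neurons and learns $\alpha N$ random binary archetypes from examples with Gaussian noise of positive variance. A retrieval procedure receives a cue, generated site by site from one archetype. It may multiply the Hebbian matrix by $o(N^{1/3})$ adaptively chosen vectors, in exact arithmetic and with unlimited computation in between. We prove that the magnetisation of every such procedure is bounded by a value given by one scalar self-consistency equation. For every cue correlated with the archetype, and all but countably many loads, a network of graded neurons comes arbitrarily close to this bound in a bounded number of steps. Its layers dream \emph{jointly}, through a single kernel with explicit, increasing sleep times.

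Two laws follow for disentangling a mixture of the modalities. In the small-error limit, with a noisy cue and below an explicit critical load, the optimal sleep time of a layer is inversely proportional to its dataset entropy. For equal entropies, storage then costs $L/(L-\alpha)$ times as many examples as learning one archetype alone. For many layers of equal entropy, the critical load for disentanglement grows as $L^{1/3}$, with an explicit constant at every point of the cue simplex.
\end{abstract}

\section{Introduction}\label{sec:intro}

The proposal that sleep improves memory by reworking what is already stored \citep{CM83,HFP83} raises a quantitative question. A sleeping network sees no new data, so whatever it gains must be extracted from its own synapses. How much is there to extract, and does dreaming extract all of it?

The existing theory evaluates particular answers. Hebbian couplings fail at a load near $0.138$ \citep{AGS85}. The pseudo-inverse rule reaches load one \citep{KS87}, and the dreaming kernel interpolates between the two \citep{DYD91,FAB19,Sto26}. When archetypes are learned from noisy examples, the same kernel lowers the number of examples required \citep{AAABDK24}. A separate line of work couples several layers, one per modality. Such layers can separate a mixture of their patterns \citep{AABCR25}, and clean layers can assist noisy ones \citep{ABLLR25}.

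\citet{BDLM26} combine the two mechanisms in the Dreaming $L$-directional Associative Memory (DLAM). From a replica-symmetric computation and simulations at $L=3$ they draw three conclusions: dreaming extends disentanglement across the simplex of cue weights, it saves data, and a sleep budget should be shared between weak and strong layers. These conclusions compare one network with the same network before sleep. They leave open whether another kernel, coupling or dynamics would do much better.

In this paper we find the best possible performance, for examples with Gaussian noise. The resource we count is the \emph{synaptic pass}, one multiplication of a vector by the Hebbian matrix. Theorem~\ref{thm:limit} bounds the magnetisation of every procedure that makes $o(N^{1/3})$ passes, whatever it computes between them. Theorem~\ref{thm:dream} shows that, apart from a countable set of loads, dreaming approaches this bound whenever the cue is correlated with the target. The kernel that does so is shared by all layers, and the neurons are graded. No replica-symmetric hypothesis is used.

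The closest rigorous results come from high-dimensional statistics. Our scalar equation is the state evolution of Bayes approximate message passing (AMP) for a generalised linear model \citep{Ran11,BKMMZ19}. Our dreaming iteration is an instance of expectation-consistent, or vector, message passing \citep{OW05,MP17,RSF19}. Bayes AMP is known to be optimal among first-order methods with a \emph{bounded} number of iterations and Lipschitz updates \citep{CMW20,MW24}. For a spiked symmetric matrix, its optimality has also been studied among polynomials of degree $o(N)$ \citep{FJSW26}. Lower bounds against unrestricted adaptive matrix--vector products are known for eigenvector and regression problems with Gaussian matrices \citep{SER18,BHSW20}, and such products have recently been studied for the binary perceptron \citep{QC26}. The new element here is an exact optimal accuracy against polynomially many unrestricted passes, in a model whose crosstalk comes from non-Gaussian patterns.

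Section~\ref{sec:model} defines the model and the class of procedures. Section~\ref{sec:analysis} states the two theorems and outlines their proofs. Section~\ref{sec:phase} derives the data-saving law and the disentanglement capacity. Section~\ref{sec:discussion} discusses interpretation and limitations. Complete proofs are in the appendices.

\section{Model}\label{sec:model}

\subsection{Architecture}

There are $L\ge1$ layers of $N$ neurons, so $n=LN$ neurons in all. The $L$ neurons $(i,1),\dots,(i,L)$ form \emph{site} $i$. The archetypes $\xi^1,\dots,\xi^K\in\{-1,+1\}^n$ have independent uniform entries. We let $N\to\infty$ with $K/N\to\alpha\in(0,\infty)$ and all other parameters fixed.

Layer $l$ sees $M$ examples $r_l\xi_l^\mu+\sqrt{1-r_l^2}\,z$ of each archetype, where $0<r_l<1$ and the noises $z$ are independent standard Gaussian vectors. Their mean, normalised to unit variance, has entries
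\begin{equation}\label{eq:data}
X^\mu_{i,l}=\frac{\xi^\mu_{i,l}+\sqrt{\rho_l}\,z^\mu_{i,l}}{\sqrt{1+\rho_l}},
\qquad \rho_l=\frac{1-r_l^2}{Mr_l^2}>0,
\end{equation}
with independent standard Gaussians $z^\mu_{i,l}$. Only the \emph{dataset entropies} $\rho_l$ enter below, and they may be any positive numbers. Equation~\eqref{eq:data} is also the central-limit form of the bit-flip dataset used in the appendix of \citet{BDLM26}.

Let $X$ be the $n\times K$ matrix \eqref{eq:data} and let $X_l$ be its block of rows in layer $l$. The Hebbian matrix and the layer correlation matrices are
\[
J=\frac1N XX^\top,\qquad \Sigma_l=\frac1N X_l^\top X_l .
\]
The diagonal blocks of $J$ are the autoassociative couplings. The other blocks are the heteroassociative ones.

\subsection{Joint dreaming kernel}

In the DLAM each layer dreams alone, through $(\Id+t_l\Sigma_l)^{-1}$, and the couplings between layers remain Hebbian. We use one kernel for the whole network. For sleep times $\bm t=(t_1,\dots,t_L)\in[0,\infty)^L$, put
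\begin{equation}\label{eq:kernel}
J_{\bm t}=\frac1N X\Big(\Id+\sum_{l}t_l\Sigma_l\Big)^{-1}X^\top=J(\Id+\bm tJ)^{-1}.
\end{equation}
Here and below, a quantity indexed by layers acts on $\R^n$ as a diagonal matrix. Note that $0\preceq J_{\bm t}\preceq J$. For $L=1$ this is the usual dreaming matrix, up to the factor $1+t$.

\subsection{Disentanglement task}

The target is $\xi=\xi^1$, and $x=X^1$ is its empirical version. A \emph{cue} is a sequence $c=(c_i)_{i\le N}$ with values in a finite set. Each $c_i$ is drawn from a fixed law $P(\,\cdot\mid\xi_{i,1},\dots,\xi_{i,L})$, independently of everything else. The main example is the \emph{simplex cue}
\begin{equation}\label{eq:cue}
c_i=\sign\Big(\sum_l a_l\,\eta_{i,l}\Big),\qquad a_l\ge0,\quad\sum_la_l=1 .
\end{equation}
Here $\eta$ is a fresh copy of $\xi$ in which each bit is flipped independently with probability $(1-\omega)/2$, where $0<\omega\le1$. Ties are broken by a fair coin. An output $\sigma\in\{-1,+1\}^n$ is scored by its Mattis magnetisations
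\[
m_l=\frac1N\sum_i\sigma_{i,l}\,\xi_{i,l}.
\]

\subsection{Retrieval protocols}

\begin{definition}
A \emph{$T$-pass protocol} knows the parameters of the model and receives the cue. For $k=1,\dots,T$ it chooses a vector $s_k\in\R^n$ and is told $Js_k$ exactly. It then outputs $\sigma$. Each choice is an arbitrary measurable function of the cue, the earlier answers and private randomness.
\end{definition}

\begin{remark}\label{rem:dlam}
A pass on a vector supported in one layer returns the fields that this layer exerts on every layer. Moreover, $\|J\|$ is bounded except with exponentially small probability. On that event a geometric series applies $J_{\bm t}$, or the dreaming matrix of a single layer, to accuracy $N^{-10}$ in $O(\log N)$ passes.

Now run the synchronous Glauber dynamics of the DLAM on the data \eqref{eq:data}, with any fixed couplings, finite sleep times and finite inverse temperature, for $o(N^{1/3}/\log N)$ sweeps. Errors of this size in the fields change no update, with probability $1-o(1)$. The dynamics therefore agrees with an $o(N^{1/3})$-pass protocol with probability $1-o(1)$.
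\end{remark}

\section{Statistical--mechanical analysis}\label{sec:analysis}

\subsection{Effective field and self-consistency equation}

The theory has one order parameter, a signal-to-noise ratio $\gamma\ge0$ common to all layers. Let $(\xi,x,c)$ be the variables of a single site, with $\xi,x\in\R^L$. The site receives the effective field
\begin{equation}\label{eq:field}
h=\gamma x+\sqrt\gamma\,z,\qquad z\sim\mathcal N(0,\Id_L)\ \text{independent of }(\xi,x,c).
\end{equation}
Write $\langle\cdot\rangle=\langle\cdot\rangle_{\gamma,h,c}$ for the posterior average. It is the average under the law of $(\xi,x)$ given $c$, reweighted by $\exp(h\cdot x-\gamma|x|^2/2)$. Define
\begin{equation}\label{eq:site}
e_l(\gamma)=\E\big(x_l-\langle x_l\rangle\big)^2,\qquad
\pi_l(\gamma)=\frac1{e_l(\gamma)}-1-\gamma,\qquad
\mm_l(\gamma)=\E\,\big|\langle\xi_l\rangle\big| .
\end{equation}
Thus $\mm_l$ is the best magnetisation obtainable from the cue and the field. The number $\pi_l$ is the precision gained by using the cue and knowing that $x_l$ is not Gaussian. It is nondecreasing in $\gamma$ and lies in $[0,1/\rho_l]$ (Lemma~\ref{lem:site}).

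The self-consistency equation is
\begin{equation}\label{eq:sc}
\alpha\gamma=\Phi(\gamma),\qquad
\Phi(\gamma)=\sum_{l}(1+\gamma)\big[1-(1+\gamma)e_l(\gamma)\big]
=\sum_l\frac{(1+\gamma)\,\pi_l(\gamma)}{1+\gamma+\pi_l(\gamma)} .
\end{equation}
The function $\Phi$ is continuous, nonnegative, nondecreasing and bounded. Put
\[
\gamma_-=\min\{\gamma\ge0:\Phi(\gamma)=\alpha\gamma\},\qquad
\gamma_+=\inf\{\gamma>0:\Phi(\gamma)<\alpha\gamma\}.
\]
Then $\gamma_-\le\gamma_+<\infty$.

We call the cue \emph{correlated} with the target if $\E[\xi_l\mid c]$ is not identically zero for some $l$. This is the same as $\Phi(0)>0$, and it holds for every simplex cue. For a correlated cue, $\gamma_+(\alpha)\le\gamma_-(\alpha')$ whenever $\alpha'<\alpha$. The intervals $(\gamma_-,\gamma_+)$ belonging to different loads are therefore disjoint. Hence $\gamma_-=\gamma_+$ for all but countably many $\alpha$.

\subsection{The limit on retrieval}

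\begin{theorem}\label{thm:limit}
Fix $L$, $\alpha$, entropies $\rho_l>0$, a cue law and $\varepsilon>0$, and let $T=o(N^{1/3})$. There is $c_0>0$ such that, for all large $N$, every $T$-pass protocol satisfies
\[
\PP\big(m_l\le\mm_l(\gamma_+)+\varepsilon\ \text{ for all } l\big)\ge1-e^{-c_0N}.
\]
\end{theorem}

\subsection{Joint dreaming attains the limit}

The following dynamics alternates sleep with one synchronous update. Start from $\gamma_0=0$ and $h^0=0\in\R^n$. At step $j$, write $\pi_l=\pi_l(\gamma_j)$ and let $\gamma_{j+1}\ge0$ be the unique solution of
\begin{equation}\label{eq:gammastep}
\frac{\alpha\gamma_{j+1}}{1+\gamma_{j+1}}=\sum_l\frac{\pi_l}{1+\gamma_{j+1}+\pi_l}.
\end{equation}
Then set
\begin{equation}\label{eq:dyn}
t_l=\frac{\pi_l}{\alpha},\qquad
f_{i,l}=\frac{\langle x_l\rangle_{\gamma_j,h^j_i,c_i}}{e_l(\gamma_j)}-h^j_{i,l},\qquad
h^{j+1}_l=\frac{1+\gamma_{j+1}+\pi_l}{\alpha}\,(J_{\bm t}f)_l-f_l .
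\end{equation}
The vector $f$ is the activity of the neurons, and subtracting $f_l$ compensates for their self-coupling. After $j$ steps the output is $\sigma_{i,l}=\sign\langle\xi_l\rangle_{\gamma_j,h^j_i,c_i}$.

\begin{theorem}\label{thm:dream}
Fix $L$, $\alpha$, entropies $\rho_l>0$ and a correlated cue. Then $\gamma_j\uparrow\gamma_-$, and the sleep times in \eqref{eq:dyn} increase to $\pi_l(\gamma_-)/\alpha\le1/(\alpha\rho_l)$. For every fixed $j\ge1$ and $\varepsilon>0$ there is $c_0>0$ such that, for all large $N$, the output after $j$ steps satisfies
\[
\PP\big(|m_l-\mm_l(\gamma_j)|\le\varepsilon\ \text{ for all } l\big)\ge1-e^{-c_0N}.
\]
Consequently, for all but countably many $\alpha$, a bounded number of steps of \eqref{eq:dyn} comes within any prescribed $\varepsilon$ of every $o(N^{1/3})$-pass protocol, in all layers at once.
\end{theorem}

\subsection{Strategy of the proof}

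Suppose first that the patterns other than the target are Gaussian. Each pass then amounts to one observation $b_kx+g_k$, where $g_k$ is fresh Gaussian noise. The gain $b_k$ is the component of the residual $x-\sum_{j<k}b_jg_j$ along the new query, divided by about $\sqrt K$. The queries may be taken orthonormal. Bessel's inequality then bounds $K\sum_kb_k^2$ by the squared length of the part of the residual that the protocol can predict. At total signal-to-noise ratio $\gamma$ this squared length is $N\Phi(\gamma)$. So the total cannot cross a level at which $\Phi(\gamma)<\alpha\gamma$, however it is divided among the passes.

Two difficulties remain. First, the gains depend on the target, so exact answers might leak it. A change of measure bounds the effect of this leak by a factor $e^{o(N)}$ (Appendix~\ref{app:limit}). Second, the other patterns are not Gaussian, and a protocol need not be continuous, so the usual universality arguments do not apply. We compare the likelihoods of whole transcripts instead, through a one-sided replacement inequality (Appendix~\ref{app:compare}). The same comparison serves for Theorem~\ref{thm:dream} (Appendix~\ref{app:dream}).

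\section{Phase structure and design rules}\label{sec:phase}

The results of this section concern the functions in \eqref{eq:site} and \eqref{eq:sc}, so the limit $N\to\infty$ is always taken first. They are proved in Appendix~\ref{app:cor}.

\subsection{Data saving and the allocation of sleep}

Let $\Phi^0$ be the function \eqref{eq:sc} for perfect data, $x=\xi$, and put $\alpha_0=\inf_{\gamma>0}\Phi^0(\gamma)/\gamma$.

\begin{corollary}\label{cor:data}
Take a simplex cue with $\omega<1$, and let the $\rho_l$ tend to zero with fixed ratios. Then $0<\alpha_0\le L$. If $\alpha>\alpha_0$, every $\mm_l(\gamma_+)$ stays bounded away from $1$. If $\alpha<\alpha_0$, define $\varrho>0$ by
\begin{equation}\label{eq:varrho}
\sum_{l}\frac{\varrho}{\varrho+\rho_l}=\alpha .
\end{equation}
Then
\[
\gamma_\pm\sim\frac1\varrho,\qquad
\log\big(1-\mm_l(\gamma_\pm)\big)\sim-\frac1{2(\rho_l+\varrho)},\qquad
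\frac{\pi_l(\gamma_-)}{\alpha}\sim\frac1{\alpha\rho_l}.
\]
\end{corollary}

A learner that sees only the examples of one archetype has error exponent $1/(2\rho_l)$. After optimal dreaming, the crosstalk of all the other memories adds the same amount $\varrho$ to the entropy of every layer.

For equal layers, $\rho+\varrho=\rho L/(L-\alpha)$. As the required bit-error rate $p$ tends to zero, the number of examples that is necessary and sufficient is therefore
\begin{equation}\label{eq:M}
M\sim\frac{L}{L-\alpha}\cdot\frac{2(1-r^2)}{r^2}\,\log\frac1p .
\end{equation}
The factor $L/(L-\alpha)$ is the whole cost of storing the other archetypes. At $L=1$ it equals $1/(1-\alpha)$, so \eqref{eq:M} also measures what is gained by coupling the layers.

\subsection{Disentanglement capacity}

For the cue \eqref{eq:cue}, let $W(a)=\sum_l(\E[c\,\eta_l])^2$, where $c$ and $\eta$ refer to one site. Then $\frac12\le W(a)\le1$. It equals $1$ at a vertex of the simplex and tends to $2/\pi$ at the barycentre as $L\to\infty$.

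\begin{corollary}\label{cor:cube}
Let all layers have the same entropy $\rho>0$, fix $\omega\in(0,1]$ and $\varepsilon\in(0,1)$, and put
\[
\alpha_L(a)=\frac1{(1+\rho)^2}\Big(\frac92\,\omega^4\,W(a)^2\,L\Big)^{1/3}.
\]
As $L\to\infty$, the following hold uniformly over the simplex.
\begin{itemize}
\item[(i)] If $\alpha\le(1-\varepsilon)\alpha_L(a)$, then $\min_l\mm_l(\gamma_-)\ge\erf\big(1/\sqrt{2\rho}\big)-o(1)$.
\item[(ii)] If $\alpha\ge(1+\varepsilon)\alpha_L(a)$, then $L^{-1}\sum_l\mm_l(\gamma_+)^2=O(L^{-1/3})$.
\end{itemize}
\end{corollary}

In case (i) every layer does as well as if it had been handed its own empirical archetype. In case (ii) almost every layer learns almost nothing.

For comparison, suppose that each layer receives its own independent noisy cue. Then $\Phi$ is $L$ times its single-layer value, and critical loads are exactly proportional to $L$. The network thus holds of order $L^{2/3}$ times more memories than it can disentangle from one mixed cue.

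\subsection{Free-running networks}

\begin{corollary}\label{cor:free}
Fix $L$, $\alpha>0$, entropies $\rho_l>0$ and $\varepsilon>0$. The output of an $o(N^{1/3})$-pass protocol that receives no cue satisfies $\max_{\mu,l}|\sigma_l\cdot\xi^\mu_l|\le\varepsilon N$, except with exponentially small probability.
\end{corollary}

On this time scale, a network left to itself does not dream of its stored patterns.

\section{Discussion}\label{sec:discussion}

\subsection*{The mechanism: one inference problem for all layers}

Every layer is trying to identify the same direction in pattern space. This is why one number $\gamma$ suffices and why the contributions of the layers add up in \eqref{eq:sc}. The kernel \eqref{eq:kernel} performs a weighted ridge regression for that direction, and $t_l$ is the weight given to the evidence of layer $l$. Reliable layers should therefore sleep longer. The simulations of \citet{BDLM26} use a different kernel but point the same way, since a growing budget is best moved to the clean layers.

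\subsection*{The role of the cue}

In those simulations the vertices of the simplex are the hardest cues. By Corollary~\ref{cor:cube} they have the largest critical load when $L$ is large. A plausible explanation is that binary neurons in an uninformed layer must broadcast an irrelevant state. In \eqref{eq:dyn} such a layer starts with $f_l=0$ and becomes active only as it acquires information.

\subsection*{Limitations}

We assume independent archetypes, Gaussian noise of positive variance in the examples, and a cue independent of that noise. The proof needs this smoothing: if the entries of $J$ lay in a known finite set, one exact pass could reveal all of them.

We do not know whether the exponent $1/3$ can be raised to $1$. Theorem~\ref{thm:limit} does not cover procedures that use the matrix more heavily, such as entrywise clipping, single-neuron asynchronous updates, or unlearning with an extensive number of dreams.

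The optimal network uses graded activities, a read-out that combines the neurons of a site with the cue, and the parameters of the model. We do not claim that binary Glauber dynamics attains the bound. Nor is \eqref{eq:dyn} the only optimal procedure, because an awake network with enough working memory can imitate it.

\section{Conclusion}

For Gaussian examples and a correlated cue, equation~\eqref{eq:sc} gives the best retrieval available from $o(N^{1/3})$ passes through the Hebbian synapses, at all but countably many loads. Dreaming reaches this limit when the layers dream together. The data-saving factor, the allocation of sleep and the disentanglement capacity found here therefore hold for this whole class of procedures.

\appendix

\section{Single-site identities}\label{app:site}

Throughout the appendices, \emph{with overwhelming probability} (w.o.p.) means with probability at least $1-e^{-c_0N}$ for some $c_0>0$ and all large $N$. Constants are uniform over protocols. We use the standard concentration inequalities and singular-value bounds for sub-Gaussian variables and matrices \citep{Ver18}. In particular, $\|X\|\le C\sqrt N$ w.o.p. The Euclidean norm is $|\cdot|$.

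Put
\[
\vartheta_l=\frac{\rho_l}{1+\rho_l},\qquad
\lambda_l=\frac{\sqrt{1-\vartheta_l}}{1+\vartheta_l\gamma},\qquad
\nu_l=\frac{\gamma}{1+\rho_l+\gamma\rho_l}.
\]
The field $h_l$ is a Gaussian observation of $\xi_l$ with signal-to-noise ratio $\nu_l$. Completing the square shows that the posterior of $\xi$ is proportional to $P(c\mid\xi)\exp(\sum_l\lambda_lh_l\xi_l)$. Given $\xi$, $h$ and $c$, the $x_l$ are independent, with
\begin{equation}\label{eq:cond}
x_l\sim\mathcal N\Big(\lambda_l\xi_l+\frac{\vartheta_lh_l}{1+\vartheta_l\gamma},\ \frac{\vartheta_l}{1+\vartheta_l\gamma}\Big).
\end{equation}
So under the posterior, $x-\langle x\rangle$ is sub-Gaussian uniformly in $(h,c)$. The Jacobian of $h\mapsto\langle x\rangle$ is the posterior covariance, so this map is Lipschitz.

Let $d_l=\E\Var(\xi_l\mid h,c)$. From \eqref{eq:cond} and $1+\nu_l=(1+\gamma)/(1+\vartheta_l\gamma)$ we get
\begin{equation}\label{eq:reduce}
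e_l=\frac{\vartheta_l}{1+\vartheta_l\gamma}+\lambda_l^2d_l,\qquad
\Phi=\sum_l(1-\vartheta_l)(1+\nu_l)\big[1-(1+\nu_l)d_l\big].
\end{equation}
By dominated convergence, $e_l$, $\Phi$ and $\mm_l$ are jointly continuous in $\gamma\ge0$ and $\rho_1,\dots,\rho_L\ge0$.

\begin{lemma}\label{lem:site}
The function $\pi_l$ is nondecreasing and $0\le\pi_l\le1/\rho_l$. Moreover,
\begin{equation}\label{eq:Phi}
\E\,\big|(1+\gamma)\langle x\rangle-h\big|^2=\Phi(\gamma).
\end{equation}
The activity $f_l=\langle x_l\rangle/e_l-h_l$ satisfies
\begin{equation}\label{eq:f}
\E[f_lx_l]=\pi_l,\qquad \E[f_l^2]=\pi_l^2+\pi_l,\qquad \E\big[\partial f_l/\partial h_l\big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
For the Gaussian channel, $e_l'(\gamma)=-\sum_{m}\E\Cov(x_l,x_m\mid h,c)^2$ \citep{PP09}. Keeping only $m=l$ and using Jensen's inequality gives $e_l'\le-e_l^2$, that is, $\pi_l'\ge0$. We have $\pi_l(0)\ge0$ because $e_l(0)\le1$. By \eqref{eq:reduce}, $1/e_l\le\gamma+1/\vartheta_l$, which is $\pi_l\le1/\rho_l$.

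The variable $(1+\gamma)x_l-h_l=x_l-\sqrt\gamma z_l$ has second moment $1+\gamma$ and mean conditional variance $(1+\gamma)^2e_l$. Subtracting gives \eqref{eq:Phi}. Finally, \eqref{eq:f} follows from
\[
\E[\langle x_l\rangle x_l]=\E\langle x_l\rangle^2=1-e_l,\qquad
\E[\langle x_l\rangle h_l]=\E[x_lh_l]=\gamma,\qquad
\E h_l^2=\gamma^2+\gamma,
\]
together with $\partial\langle x_l\rangle/\partial h_l=\Var(x_l\mid h,c)$.
\end{proof}

\section{From binary to Gaussian crosstalk}\label{app:compare}

From now on $\xi$ and $x$ again denote vectors in $\R^n$. Write $X=[x,G]$, and let $\Xi$ be the $n\times(K-1)$ matrix of the archetypes in $G$. We may assume that the queries of a protocol are orthonormal. Indeed, apply Gram--Schmidt and replace any redundant query by a new direction.

\subsection{Hybrid models}

Let $n_0=\lceil N^{2/3}\rceil$. For a set $I$ of $n_0$ neurons, let $\PP_I$ be the model in which the entries of $\Xi$ in rows outside $I$ are standard Gaussian. Everything else is unchanged.

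Condition on the block $\Xi_I$, and let $\mathcal E\subset\R^{K-1}$ be the span of its rows. Express $G$ in orthonormal bases of $\mathcal E$ and $\mathcal E^\perp$. Under $\PP_I$ this gives
\begin{equation}\label{eq:hybrid}
GG^\top=G_0G_0^\top+DG_1G_1^\top D .
\end{equation}
Here $G_1$ is a standard Gaussian $n\times K_1$ matrix, with $K_1=K-1-\dim\mathcal E\sim\alpha N$. The matrix $G_0$ is independent of $G_1$ and has at most $n_0$ columns. Its rows outside $I$ are standard Gaussian. The diagonal matrix $D$ equals $1$ outside $I$, and equals $\sqrt{\vartheta_l}$ at a neuron of $I$ in layer $l$.

\begin{proposition}\label{prop:transfer}
Let $T=o(N^{1/3})$. Let $\mathcal A$ be an event determined by $(\xi,x,c)$ and by the private randomness and answers of a $T$-pass protocol. Suppose that $\PP_I(\mathcal A)\le e^{-c_1N}$ for every $I$, where $c_1>0$. Then $\PP(\mathcal A)\le e^{-c_0N}$ for large $N$, where $c_0>0$ depends only on $c_1$ and the model.
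\end{proposition}

The proof replaces entries one at a time, as in Lindeberg's method. It uses the following inequality in place of a Taylor expansion. The important point is that the inequality is uniform in $b$.

\begin{lemma}\label{lem:onesided}
Let $\epsilon$ be a uniform sign and $g$ a standard Gaussian. For all $b\in\R$ and $\kappa\ge0$,
\[
\E\,e^{b\epsilon-\kappa\epsilon^2/2}\le e^{3\kappa^2/4}\,\E\,e^{bg-\kappa g^2/2}.
\]
\end{lemma}

\begin{proof}
The two expectations are $e^{-\kappa/2}\cosh b$ and $(1+\kappa)^{-1/2}e^{b^2/(2+2\kappa)}$, and $e^{-\kappa}\le(1+\kappa)^{-1}$. The Legendre transform of $\log\cosh$ is $\sum_{k\ge1}u^{2k}/(2k(2k-1))\ge u^2/2+u^4/12$. Therefore
\[
\log\cosh b-\frac{b^2}{2(1+\kappa)}
\le\sup_u\Big[bu-\frac{b^2}{2(1+\kappa)}-\frac{u^2}2-\frac{u^4}{12}\Big]
\le\sup_u\Big[\frac{\kappa u^2}2-\frac{u^4}{12}\Big]=\frac{3\kappa^2}4 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}

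For a subspace $\mathcal U$ let $\Pi_{\mathcal U}$ be the orthogonal projector onto it. For $\mathcal U\subset\R^{K-1}$ put $\Lambda(\mathcal U)=\sum_\mu(\Pi_{\mathcal U})_{\mu\mu}^2$. Let $u_k=G^\top s_k$ and $\mathcal U_k=\operatorname{span}(u_1,\dots,u_k)$. Fix a small $\delta>0$.

\paragraph{Step 1: a stopped record.}
The \emph{record} consists of $(\xi,x,c)$, the private randomness, and the sequence $u_1,Gu_1,u_2,Gu_2,\dots$. If $\Lambda(\mathcal U_k)>\delta$ for some $k$, we stop the record just after the first such $u_k$, before $Gu_k$ is entered. An unstopped record determines all the answers. The record is used only in the analysis and is not shown to the protocol.

Let $\mathcal S$ be the span of the recorded queries. Let $\mathcal U$ be the span of those $u_k$ for which $Gu_k$ is recorded, so that $\Lambda(\mathcal U)\le\delta$. The record is a sequence of adaptively chosen linear measurements of $G$. Together they span the space of matrices
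\[
\mathcal V=\mathcal S\otimes\R^{K-1}+\R^n\otimes\mathcal U .
\]

\paragraph{Step 2: its likelihood.}
Given $\Xi$, the matrix $G$ is Gaussian. Its mean is $A=\sqrt{1-\vartheta}\,\Xi$, and its covariance $\mathcal C$ is diagonal with entries at least $\vartheta_*=\min_l\vartheta_l$. When $\Xi=0$, the matrix $\mathcal C^{-1/2}G$ is standard Gaussian. Conditionally on the record, its component orthogonal to $\mathcal C^{1/2}\mathcal V$ is still standard Gaussian, as one sees by conditioning on one measurement at a time. The likelihood ratio of the record with respect to the case $\Xi=0$ is therefore
\[
\exp\Big(\big\langle\Pi\,\mathcal C^{-1/2}A,\ \Pi\,\mathcal C^{-1/2}G\big\rangle_F-\tfrac12\big\|\Pi\,\mathcal C^{-1/2}A\big\|_F^2\Big),
\qquad\Pi=\Pi_{\mathcal C^{1/2}\mathcal V}.
\]
For a fixed record this is the exponential of a quadratic polynomial in $\Xi$. Let $\iota$ index neurons. The coefficient of $\Xi_{\iota\mu}^2$ is $-\kappa_{\iota\mu}/2$, where
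\[
0\le\kappa_{\iota\mu}\le\sup_{V\in\mathcal V\setminus\{0\}}\frac{V_{\iota\mu}^2}{\langle V,\mathcal CV\rangle_F}
\le\frac{(\Pi_{\mathcal S})_{\iota\iota}+(\Pi_{\mathcal U})_{\mu\mu}}{\vartheta_*}.
\]

Let $I$ consist of the $n_0$ neurons with the largest values of $(\Pi_{\mathcal S})_{\iota\iota}$, with ties broken by index. These values sum to at most $T$, so
\[
\sum_{\iota\notin I}(\Pi_{\mathcal S})_{\iota\iota}^2\le\frac{T^2}{n_0}=o(1).
\]
Average the likelihood ratio over $\Xi$, applying Lemma~\ref{lem:onesided} in turn to each entry outside the rows $I$. At this record, the density under $\PP$ is at most the density under $\PP_I$ multiplied by
\[
\exp\Big(\frac34\sum_{\iota\notin I}\sum_\mu\kappa_{\iota\mu}^2\Big)
\le\exp\Big(\frac{3}{2\vartheta_*^2}\Big(\frac{KT^2}{n_0}+n\delta\Big)\Big)
=e^{C\delta N+o(N)} .
\]
There are $e^{o(N)}$ possible sets $I$. Integrating over the records that are stopped or belong to $\mathcal A$, we obtain
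\begin{equation}\label{eq:transfer}
\PP(\mathcal A)\le e^{C\delta N+o(N)}\max_I\Big[\PP_I(\mathcal A)+\PP_I\big(\Lambda(\mathcal U_T)>\delta\big)\Big].
\end{equation}

\paragraph{Step 3: stopping is unlikely.}
Fix $I$ and work under $\PP_I$. Let $\mathcal U'$ and $\mathcal U''$ be the projections of $\mathcal U_T$ onto $\mathcal E$ and $\mathcal E^\perp$. Since $\mathcal U_T\subset\mathcal U'\oplus\mathcal U''$, we have $\Lambda(\mathcal U_T)\le2\Lambda(\mathcal U')+2\Lambda(\mathcal U'')$.

W.o.p.\ $\Xi_I\Xi_I^\top\succeq(K/2)\Id$. On this event $(\Pi_{\mathcal E})_{\mu\mu}\le2n_0/K$ for all $\mu$, and so $\Lambda(\mathcal U')\le2Tn_0/K=o(1)$.

Now condition on $\Xi_I$ and multiply $G$ on the right by an orthogonal matrix that fixes $\mathcal E$ pointwise. This changes neither the law of $G$ nor any answer, and it rotates $\mathcal U''$. So, given its dimension, $\mathcal U''$ is a uniformly random subspace of $\mathcal E^\perp$. We may therefore realise it inside the column span of a $(K-1)\times T$ matrix $V$ whose columns are independent standard Gaussians in $\mathcal E^\perp$.

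W.o.p.\ $V^\top V\succeq(K/2)\Id$. Then $\Lambda(\mathcal U'')\le4F^4/K^2$, where $F=(\sum_\mu|V_\mu|^4)^{1/4}$ and $V_\mu$ is row $\mu$ of $V$. The function $F$ is $1$-Lipschitz in $V$, and $\E F\le(3KT^2)^{1/4}=o(\sqrt N)$. On the two events above, $\Lambda(\mathcal U_T)>\delta$ forces $F>\delta^{1/4}\sqrt K/2$. Gaussian concentration gives
\[
\PP_I\big(\Lambda(\mathcal U_T)>\delta\big)\le e^{-c_2N}+e^{-\sqrt\delta\,K/9},
\]
with $c_2>0$ independent of $\delta$. Choose $\delta$ so small that $C\delta<\min(c_1,c_2,\alpha\sqrt\delta/9)$. Then \eqref{eq:transfer} proves the proposition. \qed

\subsection{Passes through a Gaussian matrix}

The next lemma is an adaptive form of Bartlett's decomposition. The conditioning argument is that of \citet{Bol14}, \citet{BM11} and \citet{BHSW20}. Let $P_k$ be the projector onto the orthogonal complement of $s_1,\dots,s_k$.

\begin{lemma}\label{lem:bartlett}
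Let $G_1$ be a standard Gaussian $n\times K_1$ matrix, and let $T<\min(n,K_1)$. One can construct variables $\chi_k>0$ and $g_k\in\R^n$ successively so that the following holds. The orthonormal vectors $s_k$ may be any functions of $(\chi_j,g_j)_{j<k}$ and of initial data independent of $G_1$. Given these, $\chi_k$ and $g_k$ are independent, $\chi_k^2$ is chi-squared with $K_1-k+1$ degrees of freedom, and $g_k\sim\mathcal N(0,\Id_n)$. Moreover,
\begin{equation}\label{eq:bartlett}
G_1G_1^\top s_k=\sum_{j\le T}(\hat g_j\cdot s_k)\,\hat g_j,\qquad \hat g_j=\chi_js_j+P_jg_j,
\end{equation}
and the terms with $j>k$ vanish.
\end{lemma}

\begin{proof}
Let $\chi_kw_k$, with $|w_k|=1$, be the component of $G_1^\top s_k$ orthogonal to $w_1,\dots,w_{k-1}$. Reveal $G_1^\top s_1$, $G_1w_1$, $G_1^\top s_2$, $G_1w_2,\dots$ in this order. Before step $k$, the block of $G_1$ orthogonal to the earlier $s_j$ on the left and to the earlier $w_j$ on the right is a fresh standard Gaussian matrix. This gives the law of $\chi_k$. It also shows that $P_kG_1w_k$ is an independent standard Gaussian in the range of $P_k$. Add to it an independent $\mathcal N(0,\Id-P_k)$ vector to obtain $g_k$.

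We have $s_j\cdot G_1w_k=0$ for $j<k$, and $s_k\cdot G_1w_k=\chi_k$. Hence $G_1w_k=\hat g_k$. Applying $G_1$ to $G_1^\top s_k=\sum_{j\le k}(\hat g_j\cdot s_k)w_j$ gives \eqref{eq:bartlett}.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Fix $\gamma>0$ with $\Phi(\gamma)<\alpha\gamma$. Such values come arbitrarily close to $\gamma_+$, and $\mm_l$ is continuous. So it suffices to show that the event
\[
\mathcal A=\{m_l>\mm_l(\gamma)+\varepsilon\text{ for some }l\}
\]
has exponentially small probability. By Proposition~\ref{prop:transfer} we may work under $\PP_I$, provided the bound is uniform in $I$.

Call a site \emph{exceptional} if it contains a neuron of $I$. There are $o(N)$ such sites. Give the protocol $\Xi_I$, $G_0$, and the values of $\xi$ and $x$ at the exceptional sites. Together with the cue and the private randomness, these form its \emph{side information}.

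By \eqref{eq:hybrid}, the protocol can now compute each answer from one product with $(D^{-1}x)(D^{-1}x)^\top+G_1G_1^\top$. We rename $D^{-1}x$ as $x$. This changes $x$ only at exceptional sites, and only by bounded factors. We are left with orthonormal queries $S=[s_1,\dots,s_T]$ and answers
\[
Y=[y_1,\dots,y_T]=(xx^\top+G_1G_1^\top)S .
\]

\subsection{Decoupling the overlaps from the target}

Let $p\in\R^T$ be a parameter. When $S^\top Y-pp^\top$ is positive definite, define $R$, $O=[o_1,\dots,o_T]$ and $b\in\R^T$ by
\begin{equation}\label{eq:chol}
R^\top R=S^\top Y-pp^\top,\qquad Y=OR,\qquad p=R^\top b,
\end{equation}
where $R$ is upper triangular with positive diagonal.

Suppose that $p=S^\top x$. Then Lemma~\ref{lem:bartlett} gives $R_{jk}=\hat g_j\cdot s_k$ and $o_k=b_kx+\hat g_k$. In particular,
\begin{equation}\label{eq:rule}
R_{kk}=\chi_k,\qquad P_ko_k=P_k(b_kx+g_k).
\end{equation}

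For a \emph{fixed} $p$, we use \eqref{eq:rule} to define a new law $\QQ_p$. Draw $\xi$, $x$ and the side information as before. At step $k$ the protocol chooses $s_k$, and the answer $y_k$ is built in three parts.
\begin{enumerate}
\item For $j<k$, set $s_j\cdot y_k=s_k\cdot y_j$. This determines $R_{jk}$ for $j<k$.
\item Draw a fresh $\chi_k$ with the law in Lemma~\ref{lem:bartlett}, and set $R_{kk}=\chi_k$. This determines $s_k\cdot y_k$ and $b_k$.
\item Draw a fresh $g_k\sim\mathcal N(0,\Id_n)$ and impose \eqref{eq:rule}. This determines $P_ky_k$.
\end{enumerate}
Given $x$ and the side information, the successive free components $P_{k-1}y_k$ have joint Lebesgue density
\[
q_p(Y\mid x)=\prod_{k\le T}\varphi_{K_1-k+1}(R_{kk}^2)\,(2\pi R_{kk}^2)^{-(n-k)/2}\exp\Big(-\tfrac12\big|P_k(o_k-b_kx)\big|^2\Big),
\]
where $\varphi_d$ is the chi-squared density with $d$ degrees of freedom. The $k$th factor involves only $p_1,\dots,p_k$, and $s_k\cdot x$ is determined before the $k$th answer. The true density is therefore $q_{S^\top x}(Y\mid x)$.

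Under the true law, w.o.p.\ $|x|\le N$, $\|G_1\|\le N$ and all $\chi_k\ge1$. On this event, at $p=S^\top x$, we have $\det R\ge1$ and $\|R\|\le N$, so $\|R^{-1}\|\le N^T$. The derivative of the Cholesky factorisation is bounded by a polynomial in $T$, $\|R\|$ and $\|R^{-1}\|$. Hence there is an absolute constant $C$ such that, on this event,
\[
q_{S^\top x}(Y\mid x)\le2\,q_p(Y\mid x)\qquad\text{whenever }|p-S^\top x|\le N^{-CT}.
\]
Let $\mathcal P$ be an $N^{-CT}$-net of the ball of radius $N$ in $\R^T$. It has $\exp O(T^2\log N)=e^{o(N)}$ points, and
\begin{equation}\label{eq:net}
\PP_I(\mathcal A)\le e^{-c_0N}+2\sum_{p\in\mathcal P}\QQ_p\big(\mathcal A\cap\{|S^\top x-p|\le1\}\big).
\end{equation}
It remains to show that each term of the sum is exponentially small, uniformly in $p$.

\subsection{The information gathered under $\QQ_p$}

Let $\Gamma_k=\sum_{j\le k}b_j^2$. Let $\tau$ be the first $k\le T$ with $\Gamma_k>\gamma$, and put $\tau=T+1$ if there is none. Take one more independent Gaussian vector $g_{T+1}$, and define
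\[
\tilde b_k=\begin{cases}b_k,&k<\tau,\\ \sqrt{\gamma-\Gamma_{\tau-1}},&k=\tau,\\ 0,&k>\tau,\end{cases}
\qquad B=\sum_k\tilde b_kg_k,\qquad h=\gamma x+B .
\]
Let $\mathcal G$ be generated by the side information, all the $\chi_k$, and the observations $\tilde b_kx+g_k$.

Each $\tilde b_k$ is a function of the side information, the $\chi_j$ and the earlier observations, and $\sum_k\tilde b_k^2=\gamma$. This has three consequences.
\begin{itemize}
\item Successive conditioning gives $\E[e^{\mathrm i u\cdot B}\mid\xi,x,c]=e^{-\gamma|u|^2/2}$ for every $u\in\R^n$. So $B\sim\mathcal N(0,\gamma\Id_n)$ is independent of $(\xi,x,c)$.
\item As a function of $x$, the likelihood of the observations is proportional to $\exp(h\cdot x-\gamma|x|^2/2)$, and $h$ is $\mathcal G$-measurable. Given $\mathcal G$, the non-exceptional sites are therefore independent, with the posteriors $\langle\cdot\rangle_{\gamma,h_i,c_i}$.
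\item The time $\tau$ and the matrix $S_\tau=[s_1,\dots,s_{\min(\tau,T)}]$ are $\mathcal G$-measurable. So is the output $\sigma$ on the event $\tau=T+1$.
\end{itemize}

Put $\hat x=\E[x\mid\mathcal G]$ and fix a small $\zeta>0$. W.o.p.\ the following four bounds hold:
\begin{align}
|(1+\gamma)\hat x-h|^2&\le(\Phi(\gamma)+\zeta)N,&
|S_\tau^\top(x-\hat x)|^2&\le\zeta N,\label{eq:good1}\\
\sum_{k\le j\le T}(s_k\cdot g_j)^2&\le\zeta N,&
\min_k\chi_k^2&\ge(\alpha-\zeta)N.\label{eq:good2}
\end{align}
The first follows from \eqref{eq:Phi} and Bernstein's inequality, since the exceptional sites add only $o(N)$ independent sub-exponential terms. For the second, condition on $\mathcal G$. Every unit linear form in $x-\hat x$ is then uniformly sub-Gaussian, and the unit sphere in the range of $S_\tau$ has a $\frac12$-net of at most $5^T$ points. The third sum is chi-squared with $T(T+1)/2=o(N)$ degrees of freedom, because $s_1,\dots,s_j$ are chosen before $g_j$ is drawn. The fourth is a chi-squared tail bound.

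\subsection{The level $\gamma$ is never crossed}

Assume \eqref{eq:good1}, \eqref{eq:good2} and $|S^\top x-p|\le1$. We show that $\tau=T+1$.

By \eqref{eq:chol}, $S^\top O=R^\top+pb^\top$. For $j<k$ we have $P_js_k=s_k$, so \eqref{eq:rule} gives
\[
R_{jk}=s_k\cdot g_j+b_j(s_k\cdot x-p_k).
\]
Substituting this into $p_k=\chi_kb_k+\sum_{j<k}R_{jk}b_j$ yields
\[
\chi_kb_k=s_k\cdot\Big(x-\sum_{j<k}b_jg_j\Big)-(1+\Gamma_{k-1})(s_k\cdot x-p_k).
\]

Suppose that $\tau\le T$. For $k\le\tau$ we have $\Gamma_{k-1}\le\gamma$ and
\[
x-\sum_{j<k}b_jg_j=\big[(1+\gamma)\hat x-h\big]+(1+\gamma)(x-\hat x)+\sum_{j=k}^{\tau}\tilde b_jg_j .
\]
Take the Euclidean norm of $(\chi_kb_k)_{k\le\tau}$. Use Bessel's inequality for the first term on the right, and Cauchy--Schwarz for the third. Since $\Gamma_\tau>\gamma$, we get
\[
\sqrt{(\alpha-\zeta)\gamma N}\le\sqrt{(\Phi(\gamma)+\zeta)N}+(1+\gamma+\sqrt\gamma)\sqrt{\zeta N}+1+\gamma .
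\]
For small $\zeta$ and large $N$ this contradicts $\Phi(\gamma)<\alpha\gamma$.

Thus $\tau=T+1$, and the output is $\mathcal G$-measurable. Apply Hoeffding's inequality, first conditionally on $\mathcal G$ and then to the independent pairs $(h_i,c_i)$. Outside an event of exponentially small probability,
\[
m_l\le\frac1N\sum_{i\text{ non-exceptional}}\big|\langle\xi_l\rangle_{\gamma,h_i,c_i}\big|+\frac\varepsilon2\le\mm_l(\gamma)+\varepsilon
\qquad\text{for all }l .
\]
No constant in this argument depends on $p$ or $I$. Together with \eqref{eq:net}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:dream}}\label{app:dream}

\subsection{The scalar recursion}

As $\gamma_{j+1}$ runs over $[0,\infty)$, the left side of \eqref{eq:gammastep} increases strictly from $0$ to $\alpha$, while the right side is nonincreasing and tends to $0$. So there is a unique solution. It is continuous and nondecreasing in each $\pi_l$, and hence in $\gamma_j$ by Lemma~\ref{lem:site}. The fixed points of this map are the solutions of \eqref{eq:sc}. Starting from $0$, the iterates therefore increase to $\gamma_-$, and $\gamma_1>0$ because the cue is correlated. The claim about the sleep times follows from Lemma~\ref{lem:site}.

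\subsection{Reduction to the hybrid models}

Let $\psi(\xi,c,h)$ be a function of one site that is bounded and Lipschitz in $h$. We show that, for every $\varepsilon>0$, w.o.p.
\begin{equation}\label{eq:se}
\Big|\frac1N\sum_i\psi(\xi_i,c_i,h^j_i)-\E\,\psi\big(\xi,c,\gamma_jx+\sqrt{\gamma_j}\,z\big)\Big|\le\varepsilon .
\end{equation}
This implies the theorem. Indeed, for each value of the cue, $\langle\xi_l\rangle$ is either constant and equal to $\pm1$, or strictly increasing in $h_l$. It therefore vanishes with probability zero under the law \eqref{eq:field} with $\gamma=\gamma_j>0$. So $\xi_l\sign\langle\xi_l\rangle$ can be squeezed between Lipschitz functions with nearly equal means.

By Remark~\ref{rem:dlam}, a protocol with $O(\log N)$ passes computes $h^j$ up to an error $o(1)$. This holds w.o.p.\ under $\PP$ and under every $\PP_I$. By Proposition~\ref{prop:transfer}, it is enough to prove \eqref{eq:se} under $\PP_I$, uniformly in $I$.

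\subsection{One step of the dynamics}

Write $(u,v)=u\cdot v/N$ and $\|v\|_N=|v|/\sqrt N$. Fix the number of steps and a small $\zeta>0$. The symbol $\approx$ means equality up to $C\zeta$, in the norm $\|\cdot\|_N$ for vectors in $\R^n$. Here $C$ depends only on the model, on $\psi$ and on the number of steps.

We construct auxiliary fields $\bar h$ by applying $G_1G_1^\top$ to $T$ vectors, where $T$ depends on $\zeta$ but not on $N$. The construction does not use $G_0$. Let $s_k$ be the Gram--Schmidt orthonormalisation of these vectors, and let $g_k$ be given by Lemma~\ref{lem:bartlett}. The $g_k$ are independent standard Gaussian vectors, independent of $(\xi,x,c)$. For $v$ in the span of the $s_k$, put
\[
\mathcal Zv=\frac1{\sqrt{\alpha N}}\sum_k(s_k\cdot v)\,g_k .
\]
This vector is known as soon as $v$ has been queried.

W.o.p.\ the following statements hold up to any prescribed error, which we choose after $T$ and much smaller than $\zeta$.
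\begin{itemize}
\item[(a)] $\hat g_k=\sqrt{\alpha N}\,s_k+g_k$ in the norm $\|\cdot\|_N$.
\item[(b)] In each layer $l$, the vectors $x_l,g_{1,l},\dots,g_{T,l}$ are orthonormal for $(\cdot,\cdot)$.
\item[(c)] Let $\gamma$ be one of the $\gamma_j$ under consideration, and let $b\in\R^T$ be any vector with $|b|^2=\gamma$. Put $\bar h=\gamma x+\sum_kb_kg_k$, and let $f$ be the activity \eqref{eq:dyn} computed from $\bar h$. Then
\[
(f_l,x_l)=\pi_l,\qquad(f_l,f_l)=\pi_l^2+\pi_l,\qquad(f_l,g_{k,l})=0\quad\text{for all }k\le T,
\]
and the empirical mean of $\psi(\xi_i,c_i,\bar h_i)$ equals its expectation.
\end{itemize}
Statements (a) and (b) are standard tail bounds. For a fixed $b$, statement (c) follows from \eqref{eq:f}, Gaussian integration by parts and Bernstein's inequality. It extends to all $b$ by a finite net, since $f$ and $\psi$ are Lipschitz.

We prove by induction that $h^j\approx\bar h$ for a field $\bar h$ of the form in (c), with $\gamma=\gamma_j$. By (c), this gives \eqref{eq:se}. The case $j=0$ is trivial. For the inductive step write $\gamma'=\gamma_{j+1}$, and let $f$ be computed from $\bar h$. Put
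\[
\theta_l=\frac{\pi_l}{1+\gamma'+\pi_l},\qquad
\Theta=\sum_l\theta_l=\frac{\alpha\gamma'}{1+\gamma'},\qquad
q=\frac1\alpha\sum_l\theta_l^2<1 .
\]
The value of $\Theta$ is \eqref{eq:gammastep}. Note that $(1-\theta_l)\pi_l=(1+\gamma')\theta_l$.

\paragraph{The new field.}
Query successively the vectors
\[
v^0=(1-\theta)f-\gamma'\theta x,\qquad v^{r+1}=v^0-\theta\mathcal Zv^r .
\]
By (b), the map $\theta\mathcal Z$ multiplies squared norms by nearly $q$, so it is a contraction. After a number of iterations depending only on $\zeta$ and the model, we reach a queried vector $v$ with
\begin{equation}\label{eq:v}
v\approx v^0-\theta\mathcal Zv=(1-\theta)f-\theta\bar h',\qquad\text{where }\ \bar h'=\gamma'x+\mathcal Zv .
\end{equation}
By (b) and (c), the vector $v^0$ is nearly orthogonal to every $g_k$ in each layer, and
\[
\|v^0\|_N^2\approx\sum_l\big[(1+\gamma')\theta_l-\gamma'\theta_l^2\big]=\alpha\gamma'(1-q).
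\]
Hence $\|v\|_N^2\approx\alpha\gamma'(1-q)+q\|v\|_N^2$, that is, $\|v\|_N^2\approx\alpha\gamma'$. So the coefficients of $\mathcal Zv$ have squared length $\approx\gamma'$. After a negligible rescaling, $\bar h'$ has the form required in (c).

\paragraph{The action of $J$ on $v$.}
From \eqref{eq:v}, (b) and (c),
\[
(x,v)\approx\sum_l\big[(1-\theta_l)\pi_l-\gamma'\theta_l\big]=\Theta,\qquad
(g_k,v)\approx-\Theta\,\frac{s_k\cdot v}{\sqrt{\alpha N}} .
\]
By (b), the second relation holds in the Euclidean norm over $k$. Since $1-\Theta/\alpha=1/(1+\gamma')$, equation~\eqref{eq:bartlett} and (a) give
\begin{equation}\label{eq:Gv}
\frac1NG_1G_1^\top v\approx\frac{\alpha}{1+\gamma'}\,(v+\mathcal Zv).
\end{equation}

The matrices $D$ and $G_0$ in \eqref{eq:hybrid} do not alter this. The entries of $v$ and $\mathcal Zv$ at site $i$ are bounded by $C(1+|x_i|+\sum_k|g_{k,i}|)$. Since $|I|=o(N)$, w.o.p.\ their restrictions to $I$ are $\approx0$. By \eqref{eq:Gv}, both factors $D$ may therefore be dropped.

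For the same reason, the rows in $I$ contribute at most $C\zeta N$ to $|G_0^\top v|$. The other rows of $G_0$ are Gaussian and independent of $v$. They contribute a Gaussian vector of dimension $o(N)$ whose coordinates have variance $O(N)$, and its length is at most $\zeta N$ w.o.p. Thus $G_0G_0^\top v/N\approx0$.

Adding the signal term $(x,v)\,x$ and using \eqref{eq:v}, we find
\[
\frac1\alpha Jv\approx\frac{v+\bar h'}{1+\gamma'}\approx\frac{1-\theta}{1+\gamma'}\,(f+\bar h')=\frac{f+\bar h'}{1+\gamma'+\pi}.
\]

\paragraph{Identification with the dreaming step.}
Since $\bm t=\pi/\alpha$, it follows that
\[
(\Id+\bm tJ)v\approx(1-\theta)f-\theta\bar h'+\theta(f+\bar h')=f .
\]
Apply $J_{\bm t}=J(\Id+\bm tJ)^{-1}$, which has bounded norm w.o.p. This gives $J_{\bm t}f\approx Jv$, and therefore
\[
\frac{1+\gamma'+\pi}{\alpha}\,J_{\bm t}f-f\approx\bar h' .
\]
The update \eqref{eq:dyn} is Lipschitz and $h^j\approx\bar h$. Hence $h^{j+1}\approx\bar h'$, which completes the induction. \qed

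\section{Proofs of the corollaries}\label{app:cor}

Let $Q$ be the upper tail function of the standard Gaussian. The estimator $\sign h_l$ of $\xi_l$ errs with probability $Q(\sqrt{\nu_l})$. Therefore
\begin{equation}\label{eq:tail}
\mm_l\ge1-2Q(\sqrt{\nu_l}),\qquad d_l\le4Q(\sqrt{\nu_l})\le2e^{-\nu_l/2}.
\end{equation}
Without a cue, a layer of entropy $\rho$ has
\[
d=1-\E\tanh(\nu+\sqrt\nu\,z)=1-\nu+\nu^2-\tfrac53\nu^3+O(\nu^4).
\]
By \eqref{eq:reduce}, its contribution to $\Phi$ is then
\begin{equation}\label{eq:cubic}
\Phi_\varnothing(\gamma)=\frac{2\gamma^3}{3(1+\rho)^4}+O(\gamma^4)\qquad(\gamma\to0).
\end{equation}

\subsection{Proof of Corollary~\ref{cor:data}}

Let $A$ be large, and suppose that $\gamma\ge A$ and $0\le\rho_l\le1/A$ for all $l$. Then $\nu_l\ge A/3$. So \eqref{eq:reduce} and \eqref{eq:tail} give
\begin{equation}\label{eq:large}
\frac{\Phi(\gamma)}\gamma=(1+o_A(1))\sum_l\frac1{1+\gamma\rho_l},
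\end{equation}
where $o_A(1)\to0$ uniformly as $A\to\infty$. In particular $\Phi^0(\gamma)/\gamma\to L$ as $\gamma\to\infty$. Also $\Phi^0\ge\Phi^0(0)>0$. Hence $0<\alpha_0\le L$.

Because $\omega<1$, there is $p_0>0$ with $P(c\mid\xi)\ge p_0$ for all $c$ and $\xi$. For each value of $c$, the joint density of $(\xi,h,c)$ is thus at least $p_0$ times that of $(\xi,h)$. The Bayes error $(1-\mm_l)/2$ therefore satisfies
\begin{equation}\label{eq:bayes}
p_0\,Q(\sqrt{\nu_l})\le\frac{1-\mm_l}2\le Q(\sqrt{\nu_l}).
\end{equation}

If $\alpha>\alpha_0$, then $\Phi^0(\gamma)<\alpha\gamma$ for some $\gamma$. By continuity, $\gamma_+$ stays bounded as the entropies vanish. Since $\nu_l\le\gamma$, \eqref{eq:bayes} keeps $\mm_l(\gamma_+)$ away from $1$.

If $\alpha<\alpha_0$, then for each fixed $A$ we eventually have $\Phi(\gamma)>\alpha\gamma$ on all of $[0,A]$. For $\gamma\ge A$ use \eqref{eq:large}. The sum there is a fixed, strictly decreasing function of $\gamma\rho_1$, and it equals $\alpha$ at $\gamma=1/\varrho$. Letting $A\to\infty$ gives $\gamma_\pm\sim1/\varrho$.

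It follows that $\nu_l\sim1/(\rho_l+\varrho)$, and \eqref{eq:bayes} gives the error exponent. Finally, $d_l$ is exponentially small in $1/\rho_l$. So \eqref{eq:reduce} gives $1/e_l=\gamma+1+1/\rho_l+o(1)$, that is, $\pi_l\sim1/\rho_l$. \qed

\subsection{Proof of Corollary~\ref{cor:cube}}

All variables here refer to one site. Bessel's inequality gives $W(a)\le1$. Cauchy--Schwarz and the sharp Khintchine inequality \citep{Sza76} give $\sqrt{W(a)}\ge\E|a\cdot\eta|/|a|\ge1/\sqrt2$.

Given $h$ alone, the bits $\xi_l$ are independent, with means $u_l=\tanh(\lambda h_l)$. The $u_l$ are independent and symmetric, and $\beta:=\E u_l^2=O(\gamma)$ as $\gamma\to0$. Since the cue takes two values,
\[
V:=\sum_l\E\big[(\langle\xi_l\rangle-u_l)^2\bigm| h\big]=\sum_l\frac{\Cov(\xi_l,c\mid h)^2}{\Var(c\mid h)}\le1,
\]
where the last step is Bessel's inequality. The law of total variance and \eqref{eq:reduce} now give
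\begin{equation}\label{eq:split}
\Phi(\gamma)=L\,\Phi_\varnothing(\gamma)+(1+\gamma)^2\lambda^2\,\E V,\qquad
\sum_l\mm_l(\gamma)^2\le L\beta+1 .
\end{equation}

Next we evaluate $\E V$ for small $\gamma$. Let $F(\xi)=\E[c\mid\xi]=\sum_{A\subset\{1,\dots,L\}}F_A\prod_{l\in A}\xi_l$, extended multilinearly. Then $F_\varnothing=0$, $\sum_AF_A^2\le1$ and $\sum_lF_{\{l\}}^2=\omega^2W(a)$. Also
\[
\Var(c\mid h)=1-F(u)^2,\qquad\Cov(\xi_l,c\mid h)=(1-u_l^2)\,\partial_lF(u).
\]
For $\beta\le\frac12$, orthogonality of the monomials in $u$ gives
\[
\E F(u)^2\le\beta,\qquad
\sum_l\E\big(\partial_lF(u)-F_{\{l\}}\big)^2\le2\beta,\qquad
\sum_l\E\big[u_l^4\,(\partial_lF(u))^2\big]\le\beta .
\]
So $V-\omega^2W(a)\to0$ in probability as $\gamma\to0$, uniformly in $L$ and $a$. Since $V\le1$, the convergence also holds in mean. By \eqref{eq:cubic} and \eqref{eq:split},
\begin{equation}\label{eq:small}
\frac{\Phi(\gamma)}\gamma=(1+o(1))\Big[\frac{\omega^2W(a)}{(1+\rho)\gamma}+\frac{2L\gamma^2}{3(1+\rho)^4}\Big]\qquad(\gamma\to0),
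\end{equation}
uniformly in $L$ and $a$. The minimum of the bracket is exactly $\alpha_L(a)$. It is attained at a value of $\gamma$ of order $L^{-1/3}$.

In case (ii) this gives $\gamma_+=O(L^{-1/3})$, and the second part of \eqref{eq:split} gives the claim.

In case (i), \eqref{eq:small} gives $\Phi(\gamma)>\alpha\gamma$ on an interval $[0,\bar\gamma]$ that does not depend on $L$ or $a$. For $\gamma\ge\bar\gamma$ we have $\Phi(\gamma)\ge L\Phi_\varnothing(\bar\gamma)$. Hence $\gamma_-\ge L\Phi_\varnothing(\bar\gamma)/\alpha\to\infty$. Then $\nu_l\to1/\rho$, and \eqref{eq:tail} gives the claim. \qed

\subsection{Proof of Corollary~\ref{cor:free}}

With a constant cue, \eqref{eq:cubic} gives $\Phi(\gamma)=O(\gamma^3)$. So $\gamma_+=0$ for every $\alpha>0$, and $\mm_l(0)=0$. Any archetype may play the role of the target. Apply Theorem~\ref{thm:limit} to $\sigma$ and to $-\sigma$ for each of the $K$ archetypes, and take a union bound. \qed

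\end{document}
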